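# Polylogarithmic Training and Prediction for Every Tractable Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label tree methods obtain consistency by paying either in training or in prediction. For a general loss on $m$ labels the payment is large: filter trees pass each training example to every node, and probabilistic classifier trees minimize the expected loss anew for each test example. We show that, in the standard cost model of learning reductions, neither payment is necessary. A loss reduces to $\mathrm{poly}(m/\epsilon)$ binary problems, with time per example and regret ratio $\mathrm{polylog}(m/\epsilon)$ and additive error $\epsilon$, if and only if its Bayes decision can be approximated by circuits of polynomial size. For every $m\times m$ cost matrix, this gives an exactly consistent reduction with polylogarithmic training time per example and $\log_2 m+1$ classifier calls per prediction. No reduction that only queries values of the loss can do this. We also show that the result is a property of the cost model. When the evaluation of the classifiers is charged as well, a standard complexity assumption implies that the search in probabilistic classifier trees has the optimal exponent in $1/\epsilon$ among all predictors of polynomial size.

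## 1 Introduction

When the number $m$ of labels is large, a learning algorithm cannot afford to inspect each label for each example. Label trees avoid this by reducing the task to binary problems, of which a single example meets only a few. Such a reduction is judged by its time per training example, its time per prediction, and its regret bound, which says how errors on the binary problems affect the original task.

Dembczyński et al. [9] compare two ways of making label trees consistent. *Filter trees* (FTs) [6] train each node on data shaped by the nodes below it, and predict greedily. *Probabilistic classifier trees* (PCTs) [5,9] estimate the conditional distribution of the label and search it at prediction time. For 0/1 loss, both are efficient and both have regret bounds.

For other losses, the comparison in [9] ends in a dilemma. FTs accept any cost matrix, but each example then enters every node, and the regret bound acquires a factor linear in the number of predictions. PCTs accept any loss at no extra training cost, but fast inference is known only in special cases. Must one of the two phases always be expensive? For which losses can both be fast?

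Our main contribution is a complete answer. Both phases can run in polylogarithmic time per example, with a polylogarithmic regret ratio, exactly when the Bayes decision can be approximated from an explicitly given distribution by polynomial-size circuits. This covers all cost matrices, ranking losses that are minimized by sorting, and losses whose minimization is a linear program. The running time is also polylogarithmic in the inverse accuracy $1/\epsilon$, whereas the search bound of [9] is linear in it. For multi-label classification, we obtain a reduction with polynomial time and polynomial regret ratio for every efficiently computable loss.

The construction combines both approaches. A PCT estimates the label distribution. Further classifiers, trained on earlier predictions as in an FT, learn the intermediate results of inference. These results are encoded so that a small average regret cannot change the final decision by much. The algebraic tools come from interactive proofs and are credited in Section 5. Two obstacles need additional ideas: the input of the computation is not encoded, and a learner with small average regret may fail on entire steps of the computation.

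As in [6], a classifier call costs one unit of time, and the bounds are relative to the regret achieved on the binary problems. We do not claim that these problems are easy, or that the construction is practical. Indeed, we prove that in the worst case, under a complexity assumption, no reduction can remove the cost of search once the classifiers' own running time is counted.

Section 2 fixes the model, and Section 3 describes the construction. Section 4 proves the main theorem. Section 5 relates it to earlier work and gives a lower bound for reductions that treat the loss as a black box. Section 6 covers exact consistency and multi-label classification. Section 7 studies the cost of the classifiers, and Section 8 concludes.

## 2 Problem statement

Examples $(\boldsymbol x,\boldsymbol y)$ are drawn from a distribution $P$. Labels are code words $\boldsymbol y\in\{0,1\}^l$, and $m=2^l$. Predictions are strings $a\in\mathcal A=\{0,1\}^n$, which may describe labels, sets or rankings. Superfluous strings can duplicate meaningful ones. We consider a family of losses $\ell(a,\boldsymbol y)\in[0,1]$, one for each $l$. We assume that $n\le\mathrm{poly}(m)$ and that the values of $\ell$ are binary fractions computed by circuits of size $\mathrm{poly}(m)$.

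Write $\ell(a,Q)$ for the expected loss of $a$ under a label distribution $Q$. The *regret* of a possibly randomized predictor $\hat a$ is

$$\mathrm{reg}_\ell(\hat a)=\mathbb E\Big[\ell\big(\hat a(\boldsymbol x),P(\cdot|\boldsymbol x)\big)-\min_a\ell\big(a,P(\cdot|\boldsymbol x)\big)\Big].$$

The loss is *tractable* if, for all $N$ and $\epsilon$, some Boolean circuit of size $\mathrm{poly}(m,N,1/\epsilon)$ maps every list of $N$ labels to a prediction whose average loss on the list is within $\epsilon$ of the minimum. We call this circuit a *decoder*.

A *reduction* has a finite ordered set $G$ of *nodes*, each of which is a binary problem. Their solutions form one classifier $f:\mathcal X\times G\to\{0,1\}$. The reduction consists of two randomized procedures that can call $f(\boldsymbol x,\cdot)$.

- The *training procedure* receives $\boldsymbol y$ and emits at most one pair $(g,b)$, that is, an unweighted example $(\boldsymbol x,b)$ for node $g$. The probability of emitting $(g,b)$ may depend on $f$ only at nodes preceding $g$, so the nodes can be trained in order.
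- The *prediction procedure* receives $j\le n$ and returns the $j$th bit of $\hat a(\boldsymbol x)$.

Both may draw uniform random integers and read precomputed data that depend only on the loss and the accuracy. The *time* of the reduction is the worst-case running time of these procedures on a random access machine, with unit cost for a call to $f$. Its *size* is $|G|$ plus the length of the precomputed data.

Fix $\boldsymbol x$, write $f_g=f(\boldsymbol x,g)$, and let $w_g(b)$ be the probability that $(g,b)$ is emitted. The *binary regret* at $\boldsymbol x$ is

$$r=\sum_{g\in G}\max\{0,\;w_g(1-f_g)-w_g(f_g)\},\tag{1}$$

and $\mathrm{reg}_{\rm bin}(f)$ is its expectation over $\boldsymbol x$. This is the 0/1 regret of $f$ on the emitted examples, multiplied by the probability of emitting one. It is never larger than the average binary regret used in [6]. In particular, a reduction cannot hide expensive work by using only a rare fraction of its examples.

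A reduction has *error* $\epsilon\in(0,1/2)$ and *ratio* $\rho$ if, for all $P$ and all $f$,

$$\mathrm{reg}_\ell(\hat a)\le\epsilon+\rho\,\mathrm{reg}_{\rm bin}(f).\tag{2}$$

It suffices to prove such bounds for a fixed $\boldsymbol x$, which we drop from the notation. We write $\mathrm{TV}$ for total variation distance and $\mathrm{dist}$ for relative Hamming distance.

## 3 Self-correcting classifier circuits

A first attempt would assign a node to each of the $S$ gates of a decoder and train a random gate on each example. This is fast, but one wrong gate contributes only $1/S$ to the regret and can spoil the prediction. The construction below removes this weakness.

We build reductions from *modules*. A module is a set of nodes with its own training procedure, and hence its own regret (1). If disjoint modules with regrets $r_i$ are run with probabilities $\pi_i$, the combined regret is $\sum_i\pi_ir_i$.

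The basic module is a *table* $T$ with $s$-bit entries. It has one node for each bit of each entry, and $T(z)$ denotes the entry that $f$ predicts at index $z$. The table has a *rule*, a randomized procedure that computes an entry from earlier nodes. Training picks a uniform index and bit position, runs the rule, and emits that bit. If the rule returns $\varphi(z)$ with probability at least $3/4$ for every $z$, and the table has regret $r$, then

$$\mathrm{dist}(T,\varphi)\le 2sr.\tag{3}$$

Indeed, a wrong entry contains a wrong bit, whose node contributes to $r$ at least half the probability with which it is picked.

### 3.1 The tree

The first module is a PCT whose probabilities are found by bisection, an adaptive form of probing [15]. Fix a precision $B$. Each inner vertex $v$ of the label tree has nodes $(v,1),\dots,(v,B)$, with thresholds

$$t_{v,i}=2^{-i}+\sum_{j<i}2^{-j}f_{v,j}.$$

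Training picks one of the $l$ proper prefixes $v$ of $\boldsymbol y$ and an index $i\le B$, both uniformly. If the next bit of $\boldsymbol y$ is 1, it emits $((v,i),1)$ with probability $1-t_{v,i}$. Otherwise it emits $((v,i),0)$ with probability $t_{v,i}$. The estimates $Q(1|v)=\sum_{j\le B}2^{-j}f_{v,j}$ define a label distribution $Q$ by the chain rule.

To turn $Q$ into a list, cut $[0,1)$ into half-open intervals of lengths $Q(\boldsymbol y)$, in lexicographic order. For $i=0,\dots,N-1$, list the label whose interval contains $i/N$. Each label occurs $NQ(\boldsymbol y)\pm1$ times, so the empirical distribution of this *quantile list* is within $m/(2N)$ of $Q$ in total variation. Any entry is found by one descent of the tree, with $lB$ classifier calls.

### 3.2 Polynomial tables

Let $C$ be a layered NAND circuit of depth $\Delta$, with at most $S\ge4$ gates in each layer, including the input layer. Let each bit of its input $X$ be computable deterministically from earlier nodes in time $\tau$. We now construct a module for evaluating $C$, called a *block*.

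Let $h$ be the least power of two with $h\ge\log_2S$, let $k$ be the least integer with $h^k\ge S$, and put $d=5kh^2$. Let $\mathbb F$ be the field of order $q=h^c$, where $c$ is the least *odd* integer with $q\ge c_0d$. The absolute constant $c_0\ge2$ is specified below. Let $H\subseteq\mathbb F$ be the subfield of order $h$.

Since $k\le h$, we have $c=O(1)$, $q=\mathrm{polylog}(S)$ and $q^{3k}=\mathrm{poly}(S)$. All tables of a block are functions $\mathbb F^j\to\mathbb F$ with $j\le3k$, so their entries have $s=\log_2q$ bits. Degree means total degree. We use two classical procedures.

**Correction** [3]. To compute $T^{\rm cor}(z)$, pick $w\in\mathbb F^j$ uniformly, read $T(z+tw)$ at $d+1$ fixed nonzero values of $t$, and interpolate to $t=0$. Each point read is uniform. Hence, if $\deg\varphi\le d$,

$$\Pr[T^{\rm cor}(z)\ne\varphi(z)]\le q\,\mathrm{dist}(T,\varphi)\quad\text{for every }z.\tag{4}$$

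**The degree-$e$ test**, for $1\le e\le d$. Pick $z,w$ uniformly, and pass if $t\mapsto T(z+tw)$ agrees with a polynomial of degree at most $e$. If $\deg\varphi\le e$, the test fails with probability at most $q\,\mathrm{dist}(T,\varphi)$.

For the converse we use [11, Theorem 13]. There is a constant $c_0$ such that the following holds whenever $q\ge c_0e$. If each pair $(z,w)$ is assigned a polynomial $p_{z,w}$ of degree at most $e$, and $\Pr_{z,w,t}[p_{z,w}(t)\ne T(z+tw)]\le\delta\le1/16$, then $T$ is within $2\delta$ of a polynomial of degree at most $e$. In particular, this conclusion holds if our test fails with probability at most $\delta$.

We set

$$\gamma=\frac1{8q^2},\qquad M=\frac2\gamma,\qquad\beta=\frac1{4Mq}\le\gamma.$$

### 3.3 Training

A block first encodes its input, then makes the encoded values Boolean, and finally evaluates $C$.

**Encoding.** Let $k_0\le k$ be the least positive integer with $h^{k_0}\ge|X|$. Pad $X$ with zeros and index it by $H^{k_0}$. For $\alpha\in H$, let $\lambda_\alpha$ be the polynomial of degree $h-1$ that equals 1 at $\alpha$ and 0 on the rest of $H$.

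For $j=1,\dots,k_0$, each suffix $\sigma\in H^{k_0-j}$ is a *cell* of level $j$ and owns a table $T_\sigma$ on $\mathbb F^j$. At level 1, the rule is

$$T_\sigma(z_1)\leftarrow\sum_{\alpha\in H}\lambda_\alpha(z_1)X_{(\alpha,\sigma)}.$$

A cell of level $j\ge2$ has children $(\alpha,\sigma)$, $\alpha\in H$. For each child it owns an *auditor* $A_{\sigma,\alpha}$, which is a table consisting of one bit. The auditor's rule runs the degree-$(j-1)(h-1)$ test $M$ times on the child's table, and returns 1 if all runs pass. The rule of the cell's table is

$$T_\sigma(z_1,\dots,z_j)\leftarrow\sum_{\alpha:\,A_{\sigma,\alpha}=1}\lambda_\alpha(z_j)\,T^{\rm cor}_{(\alpha,\sigma)}(z_1,\dots,z_{j-1}).\tag{5}$$

Here $A_{\sigma,\alpha}$ is the bit predicted by $f$. All entries of $T_\sigma$ therefore accept the same children, even if a test is inconclusive. The single cell of level $k_0$ is the *root*, and we denote its table by $T_*$.

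**Boolean values.** Errors may cause $T_*$ to encode field elements other than 0 and 1. Let $\mathrm{Fr}$ be the automorphism $t\mapsto t^h$ of $\mathbb F$, applied coordinatewise. The table $V_0$ on $\mathbb F^k$ has the rule

$$V_0(z)\leftarrow\Big(\sum_{i=0}^{c-1}\big[T_*^{\rm cor}\big(\mathrm{Fr}^{-i}(z_1,\dots,z_{k_0})\big)\big]^{h^i}\Big)^{h-1}.\tag{6}$$

**Evaluation.** This part uses the arithmetization of [13]. Index the gates of each layer by elements of $H^k$, giving input bit $u$ the index $(u,0,\dots,0)$. On $H^{3k}$, let $W_i(z,u,u')$ be the indicator that gate $z$ of layer $i$ has first input $u$ and second input $u'$. Extend $W_i$ to a polynomial of degree less than $h$ in each variable, and precompute its values. For $i=1,\dots,\Delta$ we add tables with the rules

$$\begin{aligned}U_{i,0}(z,u,u')&\leftarrow W_i(z,u,u')\big(1-V^{\rm cor}_{i-1}(u)\,V^{\rm cor}_{i-1}(u')\big),\\ U_{i,j}(\zeta)&\leftarrow\sum_{\alpha\in H}U^{\rm cor}_{i,j-1}(\zeta,\alpha),\qquad\zeta\in\mathbb F^{3k-j},\quad j=1,\dots,2k,\end{aligned}\tag{7}$$

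and we write $V_i=U_{i,2k}$.

The block has $L=k_0+1+\Delta(2k+1)$ *stages*: the levels of the encoder and the tables in (6) and (7). Training picks a uniform stage. Within a level, it picks a uniform cell and then one of the cell's at most $h+1$ tables uniformly. Every rule makes at most $q$ corrections. For $\Delta\le\mathrm{poly}(S)$, the block has size $\mathrm{poly}(S)$ and time $(1+\tau)\,\mathrm{polylog}(S)$.

### 3.4 Inference

The block's *reader* obtains output bit $z$ by computing $V^{\rm cor}_\Delta(z)$, and returns 1 if and only if the result is 1. It makes $\mathrm{polylog}(S)$ classifier calls and performs no search.

## 4 Regret bounds

We analyze the tree, then a block, and then a network of blocks that handles circuits of arbitrary depth.

**Lemma 1.** *If the tree has regret $r$, then $\mathrm{TV}(P,Q)\le l2^{-B}+lBr$.*

*Proof.* Write $p_v=P(1|v)$, and let $r_v$ be the contribution of the nodes $(v,\cdot)$ to $r$. At node $(v,i)$,

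$$w(1)-w(0)=\frac{P(v)\,(p_v-t_{v,i})}{lB}.$$

Suppose that $p_v<Q(1|v)$. Then $Q(1|v)=t_{v,i}$ for the last $i$ with $f_{v,i}=1$, and this node predicts the wrong bit. Similarly, if $p_v>Q(1|v)+2^{-B}$, then $Q(1|v)+2^{-B}=t_{v,i}$ for the last $i$ with $f_{v,i}=0$, and that node is wrong. In all cases,

$$P(v)\,|p_v-Q(1|v)|\le P(v)2^{-B}+lBr_v.$$

Couple random descents under $P$ and $Q$ so that, when both are at $v$, they separate with probability $|p_v-Q(1|v)|$. They reach $v$ together with probability at most $P(v)$. Summing over $v$ and using $\sum_vP(v)=l$ gives the claim. □

The next lemma says that the errors in a block act like a small change of its input.

**Lemma 2.** *Let $K=2sLh(h+1)/\beta\le(\Delta+1)\,\mathrm{polylog}(S)$. If a block has regret $r<1/K$, there is a string $X'$ with $\mathrm{dist}(X,X')\le Kr$ such that the reader returns each bit of $C(X')$ with probability at least $3/4$.*

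*Proof.* Call a table *accurate* if its own regret is below $\beta/(2s)$. Call a cell *sound* if its table and all its auditors are accurate. Let $\theta_j$ be the fraction of unsound cells at level $j$. Then

$$r\ge\frac1L\sum_j\theta_j\frac{\beta}{2s(h+1)},\qquad\text{so}\qquad\sum_j\theta_j\le\frac{Kr}h<1.$$

In particular, the root is sound. Each table in (6) and (7) has regret at most $Lr$ and is therefore accurate.

We will use the following observation repeatedly.

(∗) Suppose that every table corrected by a rule is within $2\gamma$ of a polynomial of degree at most $d$. Let $\varphi$ be the function obtained by substituting these polynomials into the rule. If the rule's own table is accurate, it is within $\beta$ of $\varphi$.

Indeed, by (4) the rule differs from $\varphi(z)$ with probability at most $q\cdot q\cdot2\gamma=1/4$, so (3) applies.

*The table of a sound cell $\sigma$ of level $j$ is within $\beta$ of a polynomial $\varphi_\sigma$ of degree at most $j(h-1)$, whether or not its children are sound.* For $j=1$ this follows from (3). Let $j\ge2$ and $A_{\sigma,\alpha}=1$. If the child's test failed with probability at least $\gamma$, the auditor's rule would return 0 with probability at least $1-(1-\gamma)^M>3/4$, and the auditor would not be accurate. So, by [11], the child's table is within $2\gamma$ of a polynomial $\psi_\alpha$ of degree at most $(j-1)(h-1)$. Applying (∗) to (5) proves the assertion, with

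$$\varphi_\sigma=\sum_{\alpha:\,A_{\sigma,\alpha}=1}\lambda_\alpha(z_j)\,\psi_\alpha(z_1,\dots,z_{j-1}).$$

*If both $\sigma$ and its child $(\alpha,\sigma)$ are sound, then $\varphi_\sigma(\cdot,\alpha)=\varphi_{(\alpha,\sigma)}$.* All $M$ tests pass with probability at least $1-Mq\beta=3/4$, so $A_{\sigma,\alpha}=1$. The polynomials $\psi_\alpha$ and $\varphi_{(\alpha,\sigma)}$ are within $2\gamma+\beta<1/2$ of each other. Distinct polynomials of degree at most $d$ have distance at least $1-d/q\ge1/2$, so these two coincide.

Consequently, the root polynomial satisfies $\varphi_*(u)=X_u$ whenever all $k_0$ cells above $u$ are sound. Since $h^{k_0}\le h|X|$, the number of other indices $u$ is at most

$$h^{k_0}\sum_j\theta_j\le Kr|X|.$$

Now substitute $\varphi_*$ into (6), and call the result $v_0$. The $i$th summand is the polynomial obtained from $\varphi_*$ by raising each coefficient to the power $h^i$. Hence $\deg v_0\le k(h-1)^2$.

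The map $\mathrm{Fr}$ fixes $H$. For $u\in H^{k_0}$, the sum in (6) is therefore the trace of $\varphi_*(u)$ from $\mathbb F$ to $H$. It lies in $H$, so its $(h-1)$th power is 0 or 1. Let $X'_u$ be this bit. If $\varphi_*(u)=X_u$, the trace equals $cX_u=X_u$, because $c$ is odd and the characteristic is 2. Thus $\mathrm{dist}(X,X')\le Kr$.

Starting from $v_0$, the exact versions of the rules (7) define polynomials $u_{i,j}$ and $v_i$. For $i\ge1$, the polynomial $v_i$ is a linear combination of the $W_i(\cdot,u,u')$, so its degree is at most $kh$. All these polynomials therefore have degree at most $3kh+2kh^2\le d$. By induction on $i$, the value of $v_i$ at the index of a gate is the value of that gate on input $X'$. By (∗) and induction over the stages, each table is within $\beta$ of its polynomial. Applying (4) to $V_\Delta$ completes the proof. □

The factor $\Delta$ in Lemma 2 is necessary for a single block, since the learner can fail on one entire stage. To remove it, we use two published results. There are absolute constants $\eta,\mu\in(0,1)$ such that the following hold for every $S$.

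- *Codes* [17]. There is a binary code $\mathrm{Enc}$ for $S$-bit messages, of length $O(S)$. Encoding, and decoding from any $2\eta$ fraction of errors, are performed by circuits of size $\mathrm{poly}(S)$ and depth $O(\log S)$.
- *Depth-robust graphs* ([10]; see [1] for this formulation). There is a directed acyclic graph with $J=O(S)$ vertices and in-degree $O(\log S)$ that still contains a path of $S$ vertices after any set of at most $\mu J$ vertices is deleted.

**Lemma 3.** *Let $C$ be a circuit of any depth, with fan-in two and $S$ gates including its inputs. There is a module with a reader, of size $\mathrm{poly}(S)$ and time $(1+\tau)\,\mathrm{polylog}(S)$, for which the conclusion of Lemma 2 holds with some $K'=\mathrm{polylog}(S)$ in place of $K$.*

*Proof.* A *transcript* assigns a bit to each gate of $C$, in topological order. Relative to an input string, a position is *right* if it equals the corresponding input bit, or the gate's function of its predecessors in the transcript. The *progress* of a transcript is the length of its longest prefix of right positions. This prefix contains the true gate values. Recomputing all positions simultaneously increases the progress by at least one, or leaves it at $S$.

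*Construction.* The module has *units* $0,1,\dots,J$. Each consists of a block and a table $Z_t$ with one-bit entries, trained with equal probability. The rule of $Z_t$ uses the block's reader to copy a codeword from the block's output. Training picks unit 0 with probability $1/2$, and otherwise a uniform unit among the rest.

The block of unit 0 computes $\mathrm{Enc}(X)$, with $X$ padded to $S$ bits by the circuit. The other units are the vertices of the depth-robust graph, in topological order. The input of unit $t$ consists of $Z_0$ and the tables of its in-neighbors. Its circuit does the following.

1. Decode $Z_0$ to an input string, and decode the other tables to transcripts.
2. Among these transcripts and the all-zero transcript, select one of greatest progress.
3. Recompute all its positions once.
4. Output the new transcript, its encoding, and a flag saying whether its progress is $S$.

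All these circuits have size $\mathrm{poly}(S)$ and depth $\mathrm{polylog}(S)$, also after conversion to layered NAND form. Hence a single $K=\mathrm{polylog}(S)$, with $K\ge2$, serves for all blocks in Lemma 2. Let $\nu=O(\log S)$ bound the number of tables in a unit's input, and put

$$R=\lceil10/\mu\rceil,\qquad K'=400RK\nu/\eta.$$

*Analysis.* Let the module have regret $r<1/K'$. Call a unit *good* if its regret is below $\eta/(2K\nu)$. Its block and its table then have regret below $\eta/(K\nu)$. By Lemma 2, the block evaluates its circuit on an input altered in less than an $\eta/\nu$ fraction of positions. For $t\ge1$, this is less than an $\eta$ fraction of any one input table. By (3), $Z_t$ is within $\eta$ of the resulting codeword.

Unit 0 has regret at most $2r$, so it is good. Its block has regret at most $4r$. Thus $Z_0$ is within $\eta$ of $\mathrm{Enc}(X')$ for some $X'$ with $\mathrm{dist}(X,X')\le4Kr\le K'r$. By Markov's inequality, the fraction of bad units among the others is at most

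$$\frac{4K\nu r}\eta<\frac1{100R}\le\frac\mu2.$$

A good unit sees the codeword of any good unit in its input with at most a $2\eta$ fraction of errors. It therefore decodes the same string $X'$ from $Z_0$, and it decodes the transcripts of all its good in-neighbors correctly. Bad in-neighbors only add candidates in step 2. It follows that the last unit on any path of $S$ good units has progress $S$.

Call a good unit *finished* if its progress is $S$. At least $\mu J/2$ units are finished. Otherwise we could delete all bad and all finished units and still find a path of $S$ units, a contradiction.

*The reader.* Draw $R$ units uniformly from $1,\dots,J$. For each, read its flag and the requested transcript bit, by majority over constantly many runs of its block's reader. Choose the constant so that each reading of a good unit errs with probability at most $1/(100R)$. Return the bit of the first flagged unit, or 0 if there is none.

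The answer is correct unless no finished unit is drawn, a bad unit is drawn, or a reading errs. The probability of this is at most $(1-\mu/2)^R+0.01+0.02<1/4$. □

We can now state the main result.

**Theorem 1.** *For a family of losses, the following are equivalent.*

1. *The loss is tractable.*
2. *For every $\epsilon$, it has a reduction with error $\epsilon$ and size $\mathrm{poly}(m/\epsilon)$ whose time and ratio are $\mathrm{polylog}(m/\epsilon)$.*
3. *For every $\epsilon$, it has a reduction with error $\epsilon$ whose size, time and ratio are $\mathrm{poly}(m/\epsilon)$.*

*Proof.* (1 ⇒ 2). Let $B=\lceil\log_2(8l/\epsilon)\rceil$ and $N=\lceil4m/\epsilon\rceil$. Let $C$ be a decoder for $N$ labels with accuracy $\epsilon/4$, so that $S=\mathrm{poly}(m/\epsilon)$. Apply Lemma 3 to $C$, with the quantile list as its input $X$.

Training runs the tree or this module, each with probability $1/2$. A bit is predicted by the majority of $O(\log(n/\epsilon))$ runs of the reader, enough to reduce an error probability of $1/4$ to $\epsilon/(4n)$. The size and time are as claimed.

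Let $r_1$ and $r_2$ be the regrets of the tree and the module at a fixed $\boldsymbol x$. Suppose first that $K'r_2<1$. With probability at least $1-\epsilon/4$, the whole prediction equals $C(X')$. The list $X'$ differs from $X$ in at most an $lK'r_2$ fraction of its labels. By Lemma 1, its empirical distribution $P'$ satisfies

$$\mathrm{TV}(P,P')\le l2^{-B}+lBr_1+\frac m{2N}+lK'r_2\le\frac\epsilon4+lBr_1+lK'r_2.$$

The prediction $C(X')$ is within $\epsilon/4$ of optimal for $P'$. Moreover, $|\ell(a,P)-\ell(a,P')|\le\mathrm{TV}(P,P')$ for every $a$. The regret at $\boldsymbol x$ is therefore at most

$$\frac\epsilon4+\frac\epsilon4+2\,\mathrm{TV}(P,P')\le\epsilon+2lBr_1+2lK'r_2.\tag{8}$$

If $K'r_2\ge1$, the right side exceeds 1 and bounds the regret trivially. The binary regret is $(r_1+r_2)/2$. Taking expectations over $\boldsymbol x$ gives (2) with $\rho=4l\max\{B,K'\}$.

(2 ⇒ 3) is immediate.

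(3 ⇒ 1). Given a list of $N$ labels, let $P$ be its empirical distribution, attached to a single instance. Take a reduction with error $\epsilon/6$, and fix the values $f_g$ in order. For node $g$, run the training procedure on $\lceil(6\rho|G|/\epsilon)^2\rceil$ labels drawn from $P$, using zeros for the values not yet fixed. Let $f_g$ be the bit emitted more often for $g$.

The unfixed values do not affect $w_g$. The regret at $g$ is at most the error in estimating $w_g(1)-w_g(0)$, whose expectation is at most $\epsilon/(6\rho|G|)$. By (2), the resulting prediction has expected regret at most $\epsilon/3$. It is thus $\epsilon$-optimal with probability at least $2/3$. The probability is still at least $1/2$ after the random integers are approximated with fair coins.

Repeat this $Nl+1$ times and keep the prediction of least average loss. The failure probability is below $2^{-Nl}$, so one choice of coins works for all lists. Fixing these coins gives a decoder of polynomial size. □

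The module of Lemma 3 never reads $\boldsymbol y$. It can be trained on unlabeled instances and placed on top of an ordinary PCT $Q$, with probabilities rounded to $B$ bits. Let $\mathrm{reg}_{\log}(Q)$ be the expected Kullback–Leibler divergence from $P(\cdot|\boldsymbol x)$ to $Q(\cdot|\boldsymbol x)$. Rounding costs at most $l2^{-B}$ in total variation. Replacing Lemma 1 in (8) by the inequalities of Pinsker and Jensen, as in [9], gives

$$\mathrm{reg}_\ell(\hat a)\le\sqrt{2\,\mathrm{reg}_{\log}(Q)}+\epsilon+\mathrm{polylog}(m/\epsilon)\;\mathbb E[r_2].$$

Thus the statistical term of [9, Theorem 2] is retained for every tractable loss, and the search is replaced by binary learning.

## 5 Relation to other approaches

### 5.1 Filter trees and probabilistic classifier trees

For 0/1 loss, error-correcting tournaments [6] attain logarithmic time and constant ratio, which is better than our general bound. Zhuo et al. [20] adapt the training of label trees to beam search for top-$k$ retrieval. Learning to search [8] handles general structured losses, but its guarantee is relative to a reference policy and to local deviations. For an arbitrary $m\times m$ cost matrix, the comparison is as follows.

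| Method | Training time per example | Prediction time | Regret bound |
|---|---|---|---|
| Cost-sensitive FT [6] | $O(m)$ | $O(\log m)$ | $m/2$ times the average binary regret |
| PCT [9], exhaustive inference | $O(\log m)$ | $\mathrm{poly}(m)$ | $\sqrt{2\,\mathrm{reg}_{\log}}$ |
| Theorem 1 | $\mathrm{polylog}(m/\epsilon)$ | $\mathrm{polylog}(m/\epsilon)$ | $\epsilon+\mathrm{polylog}(m/\epsilon)\,\mathrm{reg}_{\rm bin}$ |

FTs also allow each example to bring an arbitrary cost vector, whereas our loss is known in advance.

Both earlier methods use the loss as a *black box*: they have no precomputed data about it, and only query its values. For such methods, the dilemma observed in [9] is unavoidable.

**Proposition 1.** *Suppose a black-box reduction satisfies (2) for all losses with values in $\{0,1\}$. If it queries the loss at most $t_{\rm trn}$ times per training example and at most $t_{\rm test}$ times per complete prediction, then*

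$$2\rho\,t_{\rm trn}+t_{\rm test}+1\ge(1-\epsilon)|\mathcal A|.$$

*Proof.* Let $P$ be a point mass. Run the reduction on the constant loss 1, and choose $f$ node by node to have zero regret. Let $\pi_a$ be the probability that training queries the loss of prediction $a$. Let $\pi'_a$ be the probability that prediction queries or outputs $a$.

Now change the loss of $a$ to 0, keeping $f$. Both procedures behave as before until they query $a$. By (1), the new binary regret is at most $2\pi_a$. The prediction equals $a$ with probability at most $\pi'_a$. Hence $1-\pi'_a\le\epsilon+2\rho\pi_a$, and summing over $a$ gives the claim. □

### 5.2 Fault-tolerant computation

The rules (7) are the partial sums of the interactive proof of Goldwasser, Kalai and Rothblum [13]. Alternating learning with self-correction along a self-reducible computation is an idea of Impagliazzo and Wigderson [14], developed by Trevisan and Vadhan [18].

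Spielman [16] used polynomial codes to compute with faulty components. Adversarial faults were studied by Gál and Szegedy [12], who evaluate symmetric functions up to a small change of the input, and more recently by Anshu et al. [2]. To our knowledge, these works limit the faults within each step of the computation.

A regret bound gives only an average over all steps, including those that encode the input. The audited encoder of Lemma 2 and the network of Lemma 3 address this difference.

## 6 Extensions

For cost matrices, prediction can be made deterministic and the additive error can be removed.

**Corollary 1.** *Fix $\delta\in(0,1)$. Every cost matrix with $2^n\le\mathrm{poly}(m)$ predictions and $O(l)$-bit entries has a reduction of size $\mathrm{poly}(m)$ and time $\mathrm{polylog}(m)$ that predicts with $n+1$ classifier calls and satisfies*

$$\mathrm{reg}_\ell(\hat a)\le\mathrm{polylog}(m)\cdot\mathrm{reg}_{\rm bin}(f)^{1-\delta}.$$

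*Proof.* Exhaustive minimization is a decoder. Add to the reduction of Theorem 1 a table of $n$ bits whose rule is the reader, train it with probability $1/2$, and predict its content. Suppose $K'r_2<1$. If the table has regret $r_3<1/(2n)$, it equals $C(X')$ by (3). Thus (8) holds with the additional term $2nr_3$. This gives a first candidate prediction, with error $\epsilon$ and a ratio $\rho=\mathrm{polylog}(m/\epsilon)$.

A *match* between predictions $a_0$ and $a_1$ is a node trained as follows: with probability $|\ell(a_0,\boldsymbol y)-\ell(a_1,\boldsymbol y)|$, emit the index of the one with smaller loss. Its regret is the excess expected loss of its winner over the better of the two.

A cost-sensitive FT [6] is a balanced tournament of matches over $\mathcal A$. By induction, its winner's regret is at most the sum of the regrets of its matches. Train one uniformly chosen match per example, finding its two players by descents of the tournament. This gives a second candidate, with error 0 and ratio $2^n$.

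Finally, add a match between the two candidates, and train the three modules with equal probability. Prediction reads the final match and then the $n$ bits of its winner. At binary regret $r\le1$, the regret is at most

$$\min\{\epsilon+3\rho r,\;3\cdot2^nr\}+3r\;\le\;3(\rho+1)r+\epsilon^\delta(3\cdot2^nr)^{1-\delta}.$$

For $\epsilon=(3\cdot2^n)^{-1/\delta}$ this is at most $(3\rho+4)r^{1-\delta}$. Jensen's inequality completes the proof. □

In multi-label classification, $l$ is the number of labels and $m=2^l$ counts their combinations. Precomputed data of length $\mathrm{poly}(m)$ are then unacceptable. They are also unnecessary.

**Corollary 2.** *Let the loss be given by a circuit of size $\mathrm{poly}(l)$. There is a reduction with error $\epsilon$ that needs no precomputed data besides this circuit, and whose time, ratio and length of node names are $\mathrm{poly}(l,\log(1/\epsilon))$.*

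*Proof.* Put $\Lambda=l+\log(1/\epsilon)$. Given read access to the quantile list, exhaustive minimization needs space $\mathrm{poly}(\Lambda)$. The standard simulation of space by depth [7] turns it into a layered NAND circuit of depth $\mathrm{poly}(\Lambda)$ and width $2^{\mathrm{poly}(\Lambda)}$, whose wiring relation is decidable in time $\mathrm{poly}(\Lambda)$. We use a single block for this circuit, with $h=2$.

For each layer $i$, the Cook–Levin construction gives a 3-CNF formula of size $\mathrm{poly}(\Lambda)$ in variables $(z,u,u',w)$. It has exactly one satisfying $w$ if gate $z$ has inputs $u,u'$, and none otherwise. Let $\Phi_i$ be the product of the multilinear extensions of its clauses.

Use $\Phi_i$ in place of $W_i$ in (7), and add one summation table for each bit of $w$. Take $d=3\max\{k,\max_i\deg\Phi_i\}$, which bounds the degrees of all polynomials involved. Then $q$, the number of stages, and the time of each rule are $\mathrm{poly}(\Lambda)$. The proof of Lemma 2 applies unchanged and gives $K=\mathrm{poly}(\Lambda)$. Inequality (8) follows with $K$ in place of $K'$. □

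This includes the F-measure, the Jaccard loss and normalized edit distance, rounded to the desired accuracy. The losses in the proof of Proposition 1 also have small circuits. Access to the circuit of the loss is therefore exponentially more powerful than access to its values.

## 7 The cost of the node classifiers

So far, a classifier call has had unit cost. We now charge for the entire predictor.

A *logistic PCT* uses at each inner vertex the logistic function of an affine function of $\boldsymbol x\in\{0,1\}^D$. If it generates the data, the search of [9] attains 0/1 regret $\epsilon$ with $O(l/\epsilon)$ inner products. Can any method of training produce a substantially faster predictor?

We assume the *non-uniform strong exponential time hypothesis*. It states that there is no $\delta>0$ such that, for every $k$, a random access machine solves $k$-SAT on $n$ variables in time $O(2^{(1-\delta)n})$, with advice of that length depending only on $k$ and $n$. The letters $c$, $k$ and $n$ are local to this section. The proof uses the splitting technique of Williams [19].

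**Theorem 2.** *Under this hypothesis, there are no constants $\delta\in(0,1)$ and $c\ge1$ with the following property: for every logistic PCT, every distribution of $\boldsymbol x$ and every $\epsilon$, some deterministic program of size $(mD/\epsilon)^c$ and running time $(lD)^c(1/\epsilon)^{1-\delta}$ has 0/1 regret at most $\epsilon$ on the data generated by the PCT.*

*Proof.* Suppose such constants exist. Fix $k$ and put $n'=\lfloor n/(4c)\rfloor$. Take one feature for each clause of width at most $k$ on the first $n'$ variables, including the empty clause. Then $D=\mathrm{poly}(n)$, and an instance $\boldsymbol x$ is a set of clauses. For an assignment $v\in\{0,1\}^{n'}$, let $e_v(\boldsymbol x)$ count the clauses of $\boldsymbol x$ that $v$ falsifies. This is a linear function of $\boldsymbol x$.

Consider the PCT of depth $n'+1$ whose first $n'$ levels are unbiased and whose vertex $v$ on the last level has score $1-e_v(\boldsymbol x)/D\in[0,1]$. The logistic function has slope greater than $1/6$ on $[0,1]$. Hence, if $\boldsymbol x$ is satisfiable, every leaf below a falsifying assignment has regret at least $2^{-n'}/(6D)$.

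Put $\epsilon=2^{-n'}/(12D)$. Under the uniform distribution on any set of satisfiable instances, a predictor of regret at most $\epsilon$ finds a satisfying assignment for at least half of them. Applying this repeatedly to the remaining instances yields at most $D+1$ predictors that together solve all satisfiable instances. They depend only on $k$ and $n$. Their total size is $2^{2cn'}\mathrm{poly}(n)\le2^{n/2}\mathrm{poly}(n)$, so they can serve as advice.

Given a $k$-CNF formula, enumerate the assignments to its last $n-n'$ variables. Run all predictors on each residual formula and check their answers. This decides satisfiability in time $2^{n-\delta n'}\mathrm{poly}(n)$. The saving in the exponent does not depend on $k$, which contradicts the hypothesis. □

The theorem applies to FTs and to our construction alike. In the worst case, their nodes cannot be represented by classifiers that are at once small, fast and sufficiently accurate.

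## 8 Conclusion

We have characterized the losses for which training and prediction can both take polylogarithmic time per example, with polynomially many binary problems and a polylogarithmic regret ratio. They are exactly the tractable losses.

Whether one must choose between expensive training and expensive inference thus depends on what is counted. The choice is forced for reductions that treat the loss as a black box. It disappears when the reduction may use a description of the loss. When the running time of the classifiers is included, the exponent of PCT search is optimal, under the hypothesis of Section 7. Regret bounds and counts of classifier calls therefore cannot by themselves certify that a method is efficient, which gives a formal reason for the theory of representation-respecting reductions asked for in [4].

Two questions remain open. One is whether the ratio in Theorem 1 can be made constant, as it can for 0/1 loss. The other is which losses admit fast reductions whose binary problems are no harder to represent than those of the underlying PCT.
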